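\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\begin{document}
\allowdisplaybreaks
\begin{frontmatter}

\title{A Short Proof of Robust Stabilization for $2\times2$ Markov-Jumping Hyperbolic PDEs with Approximated Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Zhang, Auriol and Yu on $2\times2$ linear hyperbolic Partial Differential Equations (PDEs) whose parameters are finite-state Markov processes with bounded rates. The theorem says that a nominal backstepping controller with neural operator (NO) kernels achieves mean-square exponential stability if the kernel error and the expected parameter mismatch are small enough. The proof consists of one deterministic Lyapunov estimate and an elementary bound on the reachable modes, and it also gives almost sure decay. Our mismatch threshold depends on the transition rates. A two-mode example shows that this is necessary: for a given initial mode, no valid threshold can depend on the Markov process only through the number of modes and an upper bound on the rates, as the threshold in the original proof does. Such a threshold is recovered when the mismatch is small in conditional mean, a fixed time ahead, from every mode and starting time.
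\end{abstract}

\end{frontmatter}

\section{Introduction}
Hyperbolic PDEs actuated at the boundary describe traffic flow, pipelines and open channels. For $2\times2$ linear systems, backstepping provides a stabilizing feedback whose gains solve a system of kernel equations~\cite{vazquez2011,coron2013}. Bhan et al.~\cite{bhan2024} proposed replacing backstepping gains by the output of a neural operator (NO), and Wang et al.~\cite{wang2025} treated the deterministic $2\times2$ case.

For Markov-jumping parameters, Auriol et al.~\cite{auriol2023} studied the nominal controller under the assumption that the parameters are close to their nominal values on average. Zhang, Auriol and Yu~\cite[Theorem~2]{zay} stated the corresponding result with NO-approximated kernels, which is the theorem considered here. Their argument transforms both states and bounds eight perturbation terms separately. It then applies the infinitesimal generator, the Kolmogorov equation and Dynkin's formula to a mode-dependent Lyapunov functional. Lyu et al.~\cite{lyu2025} take a similar approach to PDE-ODE systems.

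The closest and simplest earlier argument we know is that of Zhang, Cao, Yu and Liu~\cite{zcyl}, for a plant with input delay. They use a mode-independent functional and argue path by path, and we do the same. Their theorem assumes a small worst-case mismatch, exact kernels and no reflection at the actuated boundary, so it does not contain the theorem of~\cite{zay}. Its proof retains the transformation of both states and the separate estimates of the same eight terms.

This paper makes two contributions. The first is a short proof of the theorem of~\cite{zay}. Only the actuated state is transformed, so only the two kernels in the controller appear. One weighted inequality replaces the inverse transformation, and all parameter and kernel errors are absorbed in one step. The probabilistic part reduces to the fact that a finite sum of non-negative terms bounds each term. The deterministic tools are classical: the one-state transformation comes from~\cite{dimeglio2013,hu2016} and is also used in~\cite{lyu2025}, the weighted bound on a Volterra operator is Bielecki's device~\cite{bielecki1956}, and strict Lyapunov inequalities are used to absorb perturbations in~\cite{coron2013,kmit2024}, among others.

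The second contribution concerns the threshold on the expected mismatch. The theorem of~\cite{zay} asserts that a threshold exists for the given Markov-jumping system, and we prove this with no added assumption. Our threshold depends on the transition rates, and it forces every reachable mode to be near the nominal one. The proof in~\cite{zay} aims at more, since its threshold involves the Markov process only through the number of modes and an upper bound on the rates. Section~\ref{sec5} shows that this stronger assertion is false when the mismatch is computed from one given initial mode. It also proves a corrected version that allows unstable modes. The proof of the main theorem does not use that section.

\textbf{Notation}: $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm on $[0,1]$ for scalar or vector functions. For $\nu\in\mathbb R$ we set $\|f\|_\nu=\|\mathrm e^{-\nu x}f\|$, which is equivalent to $\|f\|$. The expectation $\mathbb E$ is taken with the initial state and the initial mode given. In computations at a fixed time we omit $t$ and write $u(1)$, $v(0)$, etc., for boundary values.

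\section{Problem statement}\label{sec2}
\subsection{The Markov-jumping system}
The state $w=(u,v)^\top$ satisfies, for $x\in[0,1]$ and $t\ge0$,
\begin{align}
\partial_t w&=\Lambda(t)\partial_x w+\Sigma(t)w,\label{sys1}\\
u(0,t)&=\varphi(t)v(0,t),\label{sys2}\\
v(1,t)&=\varrho(t)u(1,t)+U(t),\label{sys3}
\end{align}
where
\[
\Lambda=\begin{pmatrix}-\lambda&0\\0&\mu\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&\sigma^+\\ \sigma^-&0\end{pmatrix}.
\]
As in~\cite{zay}, the parameters $X\in\mathfrak S=\{\lambda,\mu,\sigma^+,\sigma^-,\varphi,\varrho\}$ are independent right-continuous Markov processes. Each takes finitely many values $X_1,\dots,X_{r_X}$ in $[\underline X,\overline X]$, and $\underline\lambda,\underline\mu>0$. The transition probabilities are $P^X_{ij}(s,t)$. The transition rates $\tau^X_{ij}(t)$ are bounded and may depend on time.

Let $\delta(t)$ be the vector of the six parameters, whose values we call modes, and let $c^\star$ bound its total jump rate. Almost every path of $\delta$ has finitely many jumps on bounded intervals, and we consider only such paths.

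\subsection{Nominal control law with approximated kernels}
Fix a nominal vector $\delta_0=(\lambda_0,\mu_0,\sigma_0^+,\sigma_0^-,\varphi_0,\varrho_0)$ with $\lambda_0,\mu_0>0$. Write $X^0$ for its entries and $\Lambda_0,\Sigma_0$ for its matrices, and define the mismatch
\[
\Delta(\delta)=\sum_{X\in\mathfrak S}|X^0-X|.
\]
The nominal kernel is the row vector $K=(K^{vu},K^{vv})$ on $\mathcal T=\{0\le\xi\le x\le1\}$ that solves
\begin{align}
\sigma_0^-+(\lambda_0+\mu_0)K^{vu}(x,x)&=0,\label{ker1}\\
\mu_0K^{vv}(x,0)-\lambda_0\varphi_0K^{vu}(x,0)&=0,\label{ker2}\\
\mu_0\partial_xK+\partial_\xi K\Lambda_0-K\Sigma_0&=0.\label{ker3}
\end{align}
These equations have a unique solution in $\mathcal C^1(\mathcal T)$~\cite[Sections~3.2 and~3.5, Theorems~A.1 and~A.2]{coron2013}. This fact defines the controller, and it is the only result on backstepping that we use. Set $M=\max_{\mathcal T}|K|$.

The control law is
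\begin{align}\label{control}
U(t)=-\varrho_0u(1,t)+\int_0^1\hat K(1,\xi)w(\xi,t)\,d\xi,
\end{align}
where the NO output $\hat K$ has approximation error at most $\epsilon$:
\begin{align}\label{error}
|\hat K(1,\xi)-K(1,\xi)|\le\epsilon,\qquad 0\le\xi\le1.
\end{align}
Everything below holds for any measurable gain that satisfies~\eqref{error}, however it was computed.

In a fixed mode $\delta$, the closed loop is $\dot w=A_\delta w$ with $A_\delta w=\Lambda\partial_xw+\Sigma w$. The domain $D_\delta$ consists of the $H^1$ functions that satisfy~\eqref{sys2}, \eqref{sys3} and~\eqref{control}. Well-posedness is standard, and we include a proof for completeness.

\begin{lem}\label{lemwp}
Let $\epsilon\le1$. Each $A_\delta$ generates a strongly continuous semigroup on $L^2$, so composing these semigroups between jumps defines the solution on every path. There are $G\ge1$ and $\gamma\ge0$, depending only on $\delta_0$ and the bounds $\underline X,\overline X$, such that for $0\le s\le t$,
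\begin{align}\label{growth}
\|w(\cdot,t)\|^2\le G\mathrm e^{\gamma(t-s)}\|w(\cdot,s)\|^2.
\end{align}
\end{lem}
\begin{pf}
Let $W=\int_0^1(\mathrm e^{nx}u^2+\mathrm e^{n(1-x)}v^2)\,dx$ with $n\ge0$. For $w\in D_\delta$, integration by parts bounds the derivative of $W$ in the direction $A_\delta w$ by
\[
\lambda\big(u(0)^2-\mathrm e^nu(1)^2\big)+\mu\big(v(1)^2-\mathrm e^nv(0)^2\big)+C_n\|w\|^2.
\]
The boundary conditions give $u(0)^2=\varphi^2v(0)^2$ and $v(1)^2\le2(\varrho-\varrho_0)^2u(1)^2+2(M+1)^2\|w\|^2$. So for $n$ and then $\gamma$ large enough, the derivative is at most $\gamma W$ in every mode. Hence $A_\delta-\gamma/2$ is dissipative for the Hilbert norm $W^{1/2}$, and $z-A_\delta$ is injective for $z>\gamma/2$. It is then also onto, because variation of constants reduces $(z-A_\delta)w=f$ to two linear equations for the two entries of $w(0)$.

By the Lumer--Phillips theorem, a dissipative operator $A$ on a Hilbert space, with $z-A$ onto for some $z>0$, is densely defined and generates a contraction semigroup~\cite[Section~1.4]{pazy1983}. We apply this to $A_\delta-\gamma/2$. Since $W$ is the same in all modes, \eqref{growth} holds with $G=\mathrm e^n$.
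\end{pf}

\subsection{Main result}
Let $p>0$ be the smallest nonzero number among the finitely many numbers
\[
p^X_{ij}=\sup_{t\ge0}P^X_{ij}(0,t).
\]
It is determined by the transition rates and does not depend on the values $X_j$.

\begin{thm}\label{mainthm}
For every $\varsigma>0$ there are $\theta\in(0,1]$ and $\kappa\ge1$, depending only on $\delta_0$ and $\varsigma$, with the following property. Let $\epsilon\le\theta$ and $\phi^\star=p\theta/6$. If, for the given initial mode,
\begin{align}\label{hyp}
\sum_{X\in\mathfrak S}\mathbb E\,|X^0-X(t)|\le\phi^\star\quad\text{for all }t\ge0,
\end{align}
then every $L^2$ solution of~\eqref{sys1}--\eqref{sys3} with the control law~\eqref{control} satisfies
\begin{align}\label{mses}
\mathbb E\,\|w(\cdot,t)\|^2\le\kappa\,\mathrm e^{-\varsigma t}\|w(\cdot,0)\|^2,\qquad t\ge0.
\end{align}
The same bound holds almost surely without the expectation. If~\eqref{hyp} is assumed for every initial mode, one may take $\phi^\star=\theta$.
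\end{thm}

\begin{rem}
Theorem~\ref{mainthm} contains~\cite[Theorem~2]{zay}, whether the hypothesis there is read for one initial mode or for all of them. In addition, the decay rate can be prescribed. The case $\varphi_0=0$ is covered, although the target system of~\cite{zay} is not defined for it.
\end{rem}

\section{Target system under approximated kernels}\label{sec3}
We keep $u$ and replace $v$ by
\begin{align}\label{beta}
\beta(x)=v(x)-\int_0^xK(x,\xi)w(\xi)\,d\xi.
\end{align}
Fix a mode $\delta$ and a solution with initial value in $D_\delta$. It stays in $D_\delta$ and is continuously differentiable in time with values in $L^2$. Differentiating~\eqref{beta}, with one integration by parts, gives
\begin{align*}
\partial_t\beta&=\mu\partial_xv+\sigma^-u-K(x,x)\Lambda w(x)\\
&\quad+K(x,0)\Lambda w(0)+\int_0^x(\partial_\xi K\Lambda-K\Sigma)w\,d\xi,\\
\partial_x\beta&=\partial_xv-K(x,x)w(x)-\int_0^x\partial_xK\,w\,d\xi.
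\end{align*}
Together with the boundary conditions, this yields
\begin{align}
\partial_t\beta&=\mu\partial_x\beta+R,\qquad \beta(0)=v(0),\label{tar1}\\
\beta(1)&=(\varrho-\varrho_0)u(1)+\int_0^1(\hat K-K)(1,\xi)w(\xi)\,d\xi,\label{tar2}
\end{align}
where
\begin{align*}
R(x)&=\big[\sigma^-+(\lambda+\mu)K^{vu}(x,x)\big]u(x)\\
&\quad+\big[\mu K^{vv}(x,0)-\lambda\varphi K^{vu}(x,0)\big]v(0)\\
&\quad+\int_0^x\big[\mu\partial_xK+\partial_\xi K\Lambda-K\Sigma\big]w(\xi)\,d\xi.
\end{align*}
The three brackets are polynomials in $\delta$ whose coefficients are bounded on $\mathcal T$. They vanish at $\delta_0$ by~\eqref{ker1}--\eqref{ker3}. Therefore, if $\Delta(\delta)\le\theta\le1$ and $\epsilon\le\theta$,
\begin{align}\label{small}
\|R\|+|\beta(1)|\le C_0\theta\big(\|w\|+|u(1)|+|v(0)|\big),
\end{align}
where $C_0$ depends only on $\delta_0$.

The next lemma takes the place of the inverse transformation.

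\begin{lem}\label{leminv}
If $\nu>2M$, then every $w\in L^2$ satisfies $\|v\|_\nu\le\|u\|_\nu+2\|\beta\|_\nu$.
\end{lem}
\begin{pf}
By~\eqref{beta},
\[
\mathrm e^{-\nu x}|v(x)-\beta(x)|\le M\int_0^x\mathrm e^{-\nu(x-\xi)}\mathrm e^{-\nu\xi}|w(\xi)|\,d\xi.
\]
Young's convolution inequality gives $\|v-\beta\|_\nu\le\frac M\nu\|w\|_\nu$. Thus $\|v\|_\nu\le\|\beta\|_\nu+\frac12(\|u\|_\nu+\|v\|_\nu)$, which is the claim.
\end{pf}

\section{Lyapunov analysis}\label{sec4}
We first prove a deterministic estimate and then deduce Theorem~\ref{mainthm}.

\subsection{One Lyapunov functional for all nearby modes}
\begin{lem}\label{lemlyap}
For every $\varsigma>0$ there are $\theta\in(0,1]$ and $\kappa\ge1$, depending only on $\delta_0$ and $\varsigma$, such that if $\epsilon\le\theta$ and a path satisfies $\Delta(\delta(\cdot))\le\theta$ on $[s,t]$, then
\[
\|w(\cdot,t)\|^2\le\kappa\,\mathrm e^{-\varsigma(t-s)}\|w(\cdot,s)\|^2.
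\]
\end{lem}
\begin{pf}
Choose $\nu>2M$ and $a\ge1$ so large that the three functions of $\delta$
\begin{gather*}
b_1=2\nu\min(\lambda,\mu)-4|\sigma^+|-\varsigma,\\
b_2=\lambda\mathrm e^{-2\nu},\qquad b_3=a\mu-\lambda\varphi^2
\end{gather*}
are positive at $\delta_0$. By continuity, they are at least some $b>0$ on a neighborhood $\{\Delta\le\theta_0\}$ with $0<\theta_0\le1$. Define
\begin{align}\label{V}
V=\|u\|_\nu^2+a\|\beta\|_{-\nu}^2.
\end{align}
By Lemma~\ref{leminv} and~\eqref{beta}, $m_1\|w\|^2\le V\le m_2\|w\|^2$ for some $m_1,m_2>0$. Lemma~\ref{leminv} also gives
\begin{align}\label{cross}
2\|u\|_\nu\|v\|_\nu\le4\|u\|_\nu^2+2\|\beta\|_\nu^2\le4V.
\end{align}

Let $\epsilon\le\theta\le\theta_0$. Fix a mode with $\Delta(\delta)\le\theta$ and a solution with initial value in $D_\delta$. Using $\partial_tu=-\lambda\partial_xu+\sigma^+v$, \eqref{sys2} and~\eqref{tar1}, and integrating by parts, we get
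\begin{align*}
\dot V&=-2\nu\lambda\|u\|_\nu^2-2\nu\mu a\|\beta\|_{-\nu}^2+2\sigma^+\!\int_0^1\mathrm e^{-2\nu x}uv\,dx\\
&\quad-b_2u(1)^2-b_3v(0)^2+Q,
\end{align*}
where
\[
Q=a\mu\,\mathrm e^{2\nu}\beta(1)^2+2a\int_0^1\mathrm e^{2\nu x}\beta R\,dx.
\]
Put $N=V+u(1)^2+v(0)^2$. By~\eqref{small} and the Cauchy--Schwarz inequality, $|Q|\le C_1\theta N$, where $C_1$ depends only on $\delta_0$, $\nu$ and $a$. With~\eqref{cross}, this gives
\begin{align*}
\dot V+\varsigma V&\le-b_1V-b_2u(1)^2-b_3v(0)^2+Q\\
&\le(C_1\theta-b)N.
\end{align*}
Fix $\theta=\min(\theta_0,b/C_1)$. Then $\mathrm e^{\varsigma t}V$ is non-increasing in this mode.

Since $D_\delta$ is dense and $V$ is continuous on $L^2$, the same holds for every $L^2$ initial value, including the state left by a previous mode. Neither the state nor $V$ changes at a jump. The lemma follows with $\kappa=m_2/m_1$.
\end{pf}

\subsection{Mean-square exponential stability}
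We now prove Theorem~\ref{mainthm}, with $\theta$ and $\kappa$ from Lemma~\ref{lemlyap}. Let $X\in\mathfrak S$ start at $X_i$, and consider a value $X_j$.

If $p^X_{ij}=0$, then almost surely $X(t)\ne X_j$ at all rational times. By right-continuity in a finite set, the same is true at all times.

If $p^X_{ij}>0$, keeping one term of~\eqref{hyp} gives
\[
P^X_{ij}(0,t)\,|X^0-X_j|\le\phi^\star\quad\text{for all }t\ge0.
\]
Taking the supremum over $t$ yields $|X^0-X_j|\le\phi^\star/p=\theta/6$.

Summing over the six parameters, we find that almost surely $\Delta(\delta(t))\le\theta$ for all $t\ge0$. If instead~\eqref{hyp} holds with $\phi^\star=\theta$ for every initial mode, this follows by taking $t=0$ in~\eqref{hyp}. In both cases Lemma~\ref{lemlyap} gives the almost sure bound, and taking expectations gives~\eqref{mses}. $\hfill\blacksquare$

\section{Dependence on the transition rates}\label{sec5}
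Suppose that all rates between distinct values are at least $\tau_\star>0$. The Kolmogorov equation then gives $\partial_tP^X_{ij}\ge\tau_\star(1-P^X_{ij})-c^\star P^X_{ij}$, so that $p\ge\tau_\star/(\tau_\star+c^\star)$. Theorem~\ref{mainthm} is therefore uniform over such processes. This section considers what happens when only an upper bound on the rates is known.

\subsection{A two-mode example}
Take $\delta_0=(1,1,0,0,1,0)$. Then $K=0$, and we use the exact kernel $\hat K=0$, which satisfies~\eqref{error} for every $\epsilon$. All parameters except $\varrho$ stay at their nominal values. The parameter $\varrho$ starts at $\varrho_0=0$, jumps from $0$ to $3$ at rate $q\in(0,1]$, and returns at rate $1$. The nominal system, the two modes and the rate bound $1$ do not depend on $q$.

\begin{prop}\label{counter}
For this system, $p=q/(1+q)$ and $\mathbb E\,\Delta(\delta(t))\le3p$ for all $t\ge0$. Nevertheless, for every $q\in(0,1]$, the solution with $u(\cdot,0)=v(\cdot,0)=1$ has $\sup_t\mathbb E\,\|w(\cdot,t)\|^2=\infty$.
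\end{prop}
\begin{pf}
We have
\[
\pi(t):=\mathbb P(\varrho(t)=3)=\frac q{1+q}\big(1-\mathrm e^{-(1+q)t}\big).
\]
The other transition probabilities of $\varrho$ have suprema $1$, $1$ and $1/(1+q)$. This proves the first two claims.

Following the characteristics, we have $u(\cdot,1)=1$ on every path, and
\[
u(x,t+2)=v(1,t+1-x)=\varrho(t+1-x)\,u(x,t)
\]
for almost every $x$. The event that $\varrho=3$ throughout $[1,1+2n]$ has probability $\pi(1)\mathrm e^{-2n}$, and on this event $u(\cdot,1+2n)=3^n$. Hence
\[
\mathbb E\,\|w(\cdot,1+2n)\|^2\ge\pi(1)\,(9/\mathrm e^2)^n\longrightarrow\infty.
\]
\end{pf}

Letting $q\to0$ shows that no positive threshold in~\eqref{hyp}, for a given initial mode, can depend only on $\delta_0$, the parameter bounds, the number of modes and an upper bound on the rates. In this family the threshold $p\theta/6$ is valid and $3p$ is not. So the linear dependence on $p$ in Theorem~\ref{mainthm} cannot be improved in general.

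\begin{rem}
The threshold in~\cite[Section~4.2]{zay} depends only on the quantities just listed. That argument passes from a bound on $\sum_jP_{ij}(0,t)L_jV$, where $L_j$ is the generator in mode $j$, to a bound on $\mathbb E(LV)$. This step treats the state at time $t$ as independent of $\delta(t)$. In the example they are correlated, since the state grows on the rare paths that remain in the mode $\varrho=3$.
\end{rem}

\subsection{A uniform threshold under a conditional hypothesis}
Instability arises above because the process leaves the unstable mode too slowly. A hypothesis on the conditional mean excludes this.

\begin{thm}\label{condthm}
Let $h>0$. There are $\phi_1,\epsilon_1,\kappa,\varsigma>0$, depending only on $h$, $\delta_0$ and the bounds $\underline X,\overline X$, such that~\eqref{mses} holds for every initial mode, provided $\epsilon\le\epsilon_1$ and
\begin{align}\label{cond}
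\mathbb E\big[\Delta(\delta(s+h))\,\big|\,\delta(s)=\delta'\big]\le\frac{\phi_1}{1+c^\star}
\end{align}
for all $s\ge0$ and all modes $\delta'$.
\end{thm}
\begin{pf}
Let $\theta,\kappa_1$ be the constants of Lemma~\ref{lemlyap} for the decay rate $1$. Choose $T>h$ with $\kappa_1G\mathrm e^{\gamma h}\mathrm e^{-(T-h)}\le\frac14$, and set
\[
\epsilon_1=\theta,\qquad\phi_1=\frac{\theta}{4(T+1)G\mathrm e^{\gamma T}}.
\]
Fix $s\ge0$. Let $\mathbb E_s$ and $\mathbb P_s$ denote conditioning on the path up to time $s$, which determines $w(\cdot,s)$. Let $S$ be the first time $t\ge s+h$ with $\Delta(\delta(t))>\theta$, and let $B=\{S\le s+T\}$.

By the strong Markov property, on $B$ there is no jump in $(S,S+y]$ with conditional probability at least $\mathrm e^{-c^\star y}$. Moreover, $\int_0^1\mathrm e^{-c^\star y}dy\ge1/(1+c^\star)$. Applying~\eqref{cond} at time $t-h\ge s$, we obtain
\[
\frac{\theta\,\mathbb P_s(B)}{1+c^\star}\le\mathbb E_s\!\int_{s+h}^{s+T+1}\!\!\Delta(\delta(t))\,dt\le\frac{(T+1)\phi_1}{1+c^\star}.
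\]
Thus $G\mathrm e^{\gamma T}\mathbb P_s(B)\le\frac14$.

Outside $B$, we use~\eqref{growth} on $[s,s+h]$ and Lemma~\ref{lemlyap} on $[s+h,s+T]$. On $B$, we use~\eqref{growth} on $[s,s+T]$. This gives
\[
\mathbb E_s\|w(\cdot,s+T)\|^2\le\big(\tfrac14+\tfrac14\big)\|w(\cdot,s)\|^2.
\]
Iterating, and using~\eqref{growth} between multiples of $T$, proves~\eqref{mses} with $\kappa=2G\mathrm e^{\gamma T}$ and $\varsigma=(\ln2)/T$.
\end{pf}

Theorem~\ref{condthm} allows unstable modes. In the two-mode example, replace the return rate $1$ by $c^\star\ge1$. The left side of~\eqref{cond} is then at most $3(q/c^\star+\mathrm e^{-c^\star h})$. So~\eqref{cond} holds when $6q+3(1+c^\star)\mathrm e^{-c^\star h}\le\phi_1$, which is the case for small $q$ and large $c^\star$.

\section{Conclusions}\label{sec6}
We proved the robust stabilization theorem of~\cite{zay} from one deterministic Lyapunov estimate and a bound on the reachable modes. For a given initial mode, the admissible expected mismatch must depend on more than an upper bound on the transition rates. An upper bound is enough under the conditional hypothesis~\eqref{cond}. In both theorems, the admissible kernel error does not depend on the Markov process.

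\begin{thebibliography}{99}

\bibitem{auriol2023}
J.~Auriol, M.~Pereira, and B.~Kulcs\'ar.
Mean-square exponential stabilization of coupled hyperbolic systems with random parameters.
\emph{IFAC-PapersOnLine}, 56(2):8153--8158, 2023.

\bibitem{bhan2024}
L.~Bhan, Y.~Shi, and M.~Krstic.
Neural operators for bypassing gain and control computations in PDE backstepping.
\emph{IEEE Transactions on Automatic Control}, 69(8), 2024.

\bibitem{bielecki1956}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem{coron2013}
J.-M.~Coron, R.~Vazquez, M.~Krstic, and G.~Bastin.
Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping.
\emph{SIAM Journal on Control and Optimization}, 51(3):2005--2035, 2013. arXiv:1208.6475.

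\bibitem{dimeglio2013}
F.~Di~Meglio, R.~Vazquez, and M.~Krstic.
Stabilization of a system of $n+1$ coupled first-order hyperbolic linear PDEs with a single boundary input.
\emph{IEEE Transactions on Automatic Control}, 58(12):3097--3111, 2013.

\bibitem{hu2016}
L.~Hu, F.~Di~Meglio, R.~Vazquez, and M.~Krstic.
Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs.
\emph{IEEE Transactions on Automatic Control}, 61(11):3301--3314, 2016.

\bibitem{kmit2024}
I.~Kmit and V.~Tkachenko.
Lyapunov function and smooth periodic solutions to quasilinear 1D hyperbolic systems.
arXiv:2407.08605, 2024.

\bibitem{lyu2025}
K.~Lyu, U.~Biccari, and J.-M.~Wang.
Robust stabilization of hyperbolic PDE-ODE systems via neural operator-approximated gain kernels.
arXiv:2508.03242, 2025.

\bibitem{pazy1983}
A.~Pazy.
\emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}.
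Springer, 1983.

\bibitem{vazquez2011}
R.~Vazquez, M.~Krstic, and J.-M.~Coron.
Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system.
In \emph{50th IEEE Conference on Decision and Control and European Control Conference}, 2011.

\bibitem{wang2025}
S.~Wang, M.~Diagne, and M.~Krstic.
Backstepping neural operators for $2\times2$ hyperbolic PDEs.
\emph{Automatica}, 178:112351, 2025.

\bibitem{zay}
Y.~Zhang, J.~Auriol, and H.~Yu.
Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs.
arXiv:2412.09019, 2024.

\bibitem{zcyl}
Y.~Zhang, Y.~Cao, H.~Yu, and L.~Liu.
Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay.
arXiv:2607.02081, 2026.

\end{thebibliography}

\end{document}
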